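# Graph Learning When Edges Fail: Nearest Neighbor Is Worst-Case Optimal up to a Constant Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far an agent must travel to learn a bi-directed graph $G=(V,E)$ whose edges can fail. An adversary who watches the agent removes edges permanently but has to keep the graph connected. Koenig and Smirnov showed that the on-line nearest neighbor algorithm is superlinear on static graphs. They regarded this as the price of its flexibility, which includes coping with changing graphs. We prove that every algorithm pays a price for coping with failures. The worst-case travel of the nearest neighbor algorithm is $\Theta(\log^2|V|)$ times the total edge length, and no algorithm achieves a smaller order. The lower bound holds for graphs with maximum degree three and edge lengths one, even if the agent always knows the current graph and only has to reach one given vertex. We also show that the window size needed for deterministic exploration of $T$-interval-connected graphs with $n$ vertices and $m\ge 2n$ edges is $\Theta(n\log^2 n+m\log n/\log(m/n))$, matching the upper bound of Sudo et al.

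## 1 Introduction

This paper is about exploring an environment that deteriorates during the exploration, such as a building whose corridors become blocked or a network whose links break. We add failures to the graph learning problem of Koenig and Smirnov [5].

**Definition 1 (The On-Line Problem with Failures)** *An agent starts at a vertex $s$ of an unknown connected graph. It must traverse both directions of every edge that does not fail and return to $s$. It knows the vertices it has visited, the directions it has traversed, and the number of unexplored directions that leave each visited vertex. Before each move, an adversary who sees the agent's position may let edges fail, provided that the graph stays connected. A failed edge disappears for good in both directions, and the agent's knowledge is updated accordingly.*

The update may be delayed until the agent stands at an endpoint of the edge, since we can then regard the time of the update as the time of the failure.

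Our terminology is as follows. Graphs are simple and connected and have positive edge lengths. An "edge" comprises both of its directions. We write $n=|V|$, and $weight(G)$ is the total length of all directions in the initial graph. The complexity of an algorithm is the distance that it travels.

Without failures, depth-first search travels only $2\,weight(G)$. Practitioners nevertheless often prefer the following rule.

**Definition 2 (The On-Line Nearest Neighbor Algorithm, OnNNA)** *If an unexplored direction leaves the current vertex, take it. Otherwise take the first edge of a shortest known path to a closest vertex that has an unexplored direction, or to $s$ if there is no such vertex. Break ties arbitrarily.*

Koenig and Smirnov proved that its worst-case complexity on static graphs is $\Omega(\frac{\log n}{\log\log n}weight(G))$ and $O(\log n\ weight(G))$. For visiting all vertices, the logarithmic factor of the nearest neighbor rule is known to be tight [11, 4], even on trees [2]. Koenig and Smirnov attributed the popularity of OnNNA to its flexibility, including its ability to work on slowly changing graphs. They closed with the aim of combining this flexibility with a guarantee that is linear in $weight(G)$. We show that this is impossible for changing graphs.

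Three earlier papers are closest to ours.

- Mudgal, Tovey, Greenberg, and Koenig [9] proved that D* [12], which replans a shortest path whenever it meets an obstacle, makes $O(n\log^2 n)$ moves.
- Pritchard [10] studied exploration with permanent edge failures and showed that every algorithm can be forced to make $\binom n2$ moves on a clique.
- Sudo et al. [13] studied graphs whose edges can also reappear. With $m$ edges, their greedy algorithms succeed if a connected spanning subgraph persists through every window of $O(\xi m+n\log^2 n)$ steps, where
$$\xi=\frac{\ln n}{1+\ln (m/n)}.$$
They also proved that windows of size $\Omega(m)$ are necessary.

Pritchard's bound and the window bound are both linear in the number of edges. To our knowledge, it was open whether some algorithm can handle permanent failures at linear cost.

## 2 Overview of the Results

We prove our lower bounds for an easier task, in which there is nothing to learn.

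**Definition 3 (The Known-Map Problem)** *An agent must walk from $s$ to a given vertex $t$. Edges fail as in Definition 1, and the agent always knows the whole current graph. The **delay** of the instance $(G,s,t)$ is the largest travel distance that the adversary can force on every agent.*

Our main result is that there are instances with maximum degree three, edge lengths one, and delay $\Omega(n\log^2 n)$. An agent that knew the failures in advance would need fewer than $n$ moves. OnNNA travels $O(\log^2 n\ weight(G))$ on all weighted graphs, so its worst case has the optimal order.

The lower bounds hold for every sequence of moves. They therefore cover randomized agents, as long as the adversary can watch them. Against a deterministic agent, the failures can be scheduled in advance.

Section 3 bounds the complexity of OnNNA by the detours that failures cause. Section 4 analyzes the known-map problem, first in general and then for slowly changing graphs and for dense graphs. Section 5 draws the consequences for exploration. The upper bounds adapt arguments from [9, 10, 11, 13] to weighted bi-directed graphs. The lower bounds are the new contribution.

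## 3 Reducing OnNNA to Detours

Here we separate the cost of failures from the cost of learning, by tracking the distance from the agent to its closest goal.

Suppose that $k$ edges fail, and order simultaneous failures arbitrarily. The *detour* $\delta_i$ is the distance between the endpoints of the $i$th failed edge just after it fails. The *final graph* is the graph after all failures. A closed walk around one of its spanning trees has length at most $weight(G)$. Cutting this walk into equal arcs gives the following fact.

**(P)** For every integer $q\ge1$, the vertices can be partitioned into at most $q$ classes, each of diameter at most $weight(G)/q$ in the final graph.

**Theorem 1** *OnNNA travels at most $(4+\ln n)\,weight(G)+\sum_{i=1}^k\delta_i$.*

**Proof:** Let $U$ be the set of vertices, visited or not, that have an unexplored outgoing direction. When its last vertex leaves, put $U=\{s\}$. Let $\Phi$ be the current distance from the agent to $U$. A shortest path to $U$ uses only explored directions, so the agent knows it. Hence every move along an explored direction lowers $\Phi$ by its length. First traversals cost at most $weight(G)$ in total. Since $\Phi$ starts at zero, it remains to add up its increases. We treat changes of $U$ as separate events.

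A first traversal from $u\in U$ to $v$ raises $\Phi$ by at most the length of the edge. These increases total at most $weight(G)$.

The $i$th failure raises $\Phi$ by at most $\delta_i$.

When $u$ leaves $U$, $\Phi$ rises by at most the distance $\rho(u)\le weight(G)$ from $u$ to the new set $U$ in the final graph. In each class of (P), only the vertex that leaves last can have $\rho(u)>weight(G)/q$. So the $(q+1)$st largest value of $\rho$ is at most $weight(G)/q$, and $\sum_u\rho(u)\le(2+\ln n)\,weight(G)$. ■

## 4 The Complexity of the Known-Map Problem

### 4.1 The General Case

The next two sections determine the largest possible delay, which is $\Theta(\log^2 n\ weight(G))$.

#### 4.1.1 An Upper Bound

The argument, which follows [9, 13], is that many failed edges always close a short cycle.

**Theorem 2** *The detours of $k$ failures sum to $O(\log^2(k+2)\,weight(G))$. The same bound holds for the travel of an agent that always follows a current shortest path to $t$.*

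**Proof:** Take any $q\ge8$ failed edges. At least $q/2$ of them have length at most $weight(G)/q$. Apply (P) with $\lfloor q/4\rfloor$ classes. The short edges form a multigraph on the classes with at least twice as many edges as vertices. It has a loop, two parallel edges, or a subgraph of minimum degree three. In each case it has a cycle with $O(\log q)$ edges.

When the first edge of this cycle fails, its other edges and the final graph are still present. Its detour is therefore $O(\frac{\log q}{q}weight(G))$. This bounds the $q$th largest detour. Every detour is at most $weight(G)$, and summing over $q$ proves the first claim.

The agent's distance to $t$ starts at no more than $weight(G)$, falls by the length of each move, and rises by at most $\delta_i$ at the $i$th failure. This proves the second claim. ■

#### 4.1.2 A Lower Bound

**Theorem 3** *For all sufficiently large $n$, there is an instance with $n$ vertices, maximum degree three, edge lengths one, and delay $\Omega(n\log^2 n)$.*

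The adversary hides $t$ behind a tree whose leaves are $\Omega(\log n)$ units apart in the rest of the graph. It detaches every leaf that the agent reaches, and eventually moves on to another tree. This forces $\Omega(n\log n)$ moves but ruins the trees. The main idea is that further failures can assemble the ruins into a fresh instance with a longer unit of length. Almost no vertices are lost, whichever leaves the agent chose, so the process can be repeated $\Omega(\log n)$ times.

**Skeletons.** A *skeleton* is a connected graph with three kinds of edges. The *wires* form a perfect matching, and so do the *joints*. The remaining edges belong to switches. A *switch* between two joints $ab$ and $cd$ consists of the edges $ac$ and $bd$. Each joint has at most one switch, so all degrees are at most three. A *ring* is a cycle of four wires that alternate with four joints.

A *realization* of a skeleton replaces every wire by a path with the same ends. The *size* of a wire, or of a union of wires, is its number of vertices in the realization.

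The adversary uses two operations. To *cut* a switch, it removes $ac$ and $bd$. To *splice* it, it removes $ab$ and $cd$. As in Hierholzer's construction of Eulerian tours [3], splicing merges two disjoint cycles into one, or inserts a cycle into a path.

**Expanders.** For every even $M$ and $d\ge3$, there is a $d$-regular bipartite multigraph on $M$ vertices whose second largest adjacency eigenvalue is at most $2\sqrt{d-1}$ [7]. We call it an *expander*. By the Rayleigh bound, the number of edges inside any vertex set $X$ is at most
$$\frac{d|X|^2}{2M}+\sqrt d\,|X|.\tag{1}$$

**The graph.** Let $\sigma=1/128$ and $C=2^{66}$, and let $h$ be a large integer. We construct skeletons $\Gamma_0,\dots,\Gamma_h$, where $\Gamma_j$ has $N_j=256\,C^{h+j}$ wires. Of these wires, $\sigma N_j$ are called *sinks* and another $N_j/(64C)$ are called *landings*. The skeleton $\Gamma_0$ is a single cycle with arbitrarily chosen sinks and landings.

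To obtain $\Gamma_j$, call the wires, sinks, and landings of $\Gamma_{j-1}$ *old*. Write $N=N_{j-1}=256r^2$. Then $r\ge2^{33h}$ is a power of two, and there are $2r^2$ old sinks and $4r^2/C$ old landings. Keep the joints and switches of $\Gamma_{j-1}$ and make the following changes.

1. **Segments.** Let $p=(3/4-\sigma)C$. Replace each old wire by a path of $p$ or $p-1$ new wires, its *segments*, separated by new joints. Exactly $4r(2r-1)$ old wires get $p-1$ segments. A switch "to an old wire" uses one of these new joints.
2. **Balancers.** Take a $(C/8)$-regular expander on the old wires. For each of its edges, add a ring with one switch to each of the two ends. These rings are the *balancers*.
3. **Carriers.** Do the same with a $(C/2)$-regular expander on the old sinks. These rings are the *carriers*. Give each carrier a third switch to an old wire, its *home*, so that every old wire is the home of $\sigma C/4$ carriers.
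4. **Trees.** Add $r$ complete binary trees with $r$ leaves each. Their nodes are rings and their edges are switches. In each tree, designate $r/C$ leaves as *exits*.
5. **Outer switches.** Give every leaf a *port*, which is a switch to an old sink. Give every exit a *ladder*, which is a switch to an old landing, and a *link*, which is a switch to a non-exit leaf of another tree. No sink, landing, or leaf is the target of two outer switches. The links from the exits of one tree lead to different trees.

An old wire needs at most $C/8+C/2+\sigma C/4+1\le p-2$ joints, and a ring needs at most four, so there are enough joints. The balancers have $CN/4$ wires and the carriers have $\sigma CN$. Segments and trees together have $pN$. The total is $CN=N_j$.

The sinks of $\Gamma_j$ are the wires of the carriers, and its landings are the $4r^2$ wires of the leaves. Both numbers are as required. By the trees of $\Gamma_j$ we mean only those just added in Step 4.

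We place the outer switches greedily, as in constructions of graphs with large girth [1].

**Lemma 1** *The outer switches can be placed so that the following holds for every tree of $\Gamma_j$. Every path that joins two different leaves of the tree and has no interior vertex in the tree contains more than $h$ wires.*

**Proof:** Let $g=4h+3$, and call such a path *bad* if it has at most $g$ edges. A path has at most three consecutive edges that are not wires, so it suffices to avoid bad paths. There are none before Step 5.

Add the outer switches one at a time. Let $u$ be the leaf joint at which the next switch starts. For its other joint $v$, the rules of Step 5 leave at least $r^2$ choices for a port, $3r^2/C$ for a ladder, and $(1-3/C)r^2$ for a link.

Call a tree *near* a joint if their distance is at most $g$. Fewer than $2^{g+2}$ vertices lie within distance $g$ of a given vertex or joint, and a tree has fewer than $16r$ vertices. So there are at most $16r\cdot4^{g+2}<r^2/C$ joints $v$ such that some tree is near both $u$ and $v$. Choose any other admissible $v$.

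Suppose that this creates a bad path, and take a shortest one. It has no chord, so it cannot contain all four vertices of the new switch. Hence it uses exactly one of the two new edges. Its tree was then near both $u$ and $v$, a contradiction. ■

The instance is $\Gamma_h$ with all wires of size two, plus a vertex $t$. We attach $t$ to one end of a joint that lies on a non-exit leaf and has no switch. The start $s$ lies on a segment. Thus $n=2N_h+1$ and $h=\Theta(\log n)$. For other values of $n$, attach a path to $t$, which costs only a constant factor in the bound.

**The adversary.** The adversary plays phases $j=h,h-1,\dots,1$. Phase $j$ starts from a position of the following kind.

**Definition 4 (Position of Level $j$)** *The current graph consists of a realization of $\Gamma_j$ and a connected **tail** that contains $t$. The tail is attached to one leaf, the **entry**, and to nothing else. The agent is neither in the tail nor in a tree. Moreover, there is a number $\nu>0$ such that*

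*(a) every wire has size at least $\nu$;*

*(b) every **heavy** wire, meaning one of size greater than $(1+\sigma)\nu$, is a sink;*

*(c) the squared sizes of the heavy wires sum to at most $\nu^2N_j/C$.*

The initial position has level $h$, with $\nu=2$. By (b), every balancer and every tree ring has size at most $5\nu$.

Phase $j$ has $a=r/(4C)$ rounds. In each round, the tree that contains the entry is *active*. Some of its leaves are *guarded*, and its *guarded part* is the smallest subtree that contains them. To *release* a guarded leaf other than the entry, the adversary stops guarding it. The rings that thereby drop out of the guarded part form a path that starts at this leaf and contains no other leaf. We call this path a *chain*. The adversary cuts the one switch between the chain and the new guarded part.

A round proceeds as follows.

1. Cut all outer switches of the entry that do not lead to the tail. Declare all leaves of the active tree guarded.
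2. Whenever the agent steps onto a guarded leaf, release that leaf. Continue until this has happened $a$ times.
3. Choose a guarded exit $y$, different from the entry, whose link leads to a tree that has never been active. Release all guarded leaves other than $y$ and the entry, one after another. Add the remaining path of rings to the tail.
4. Cut the port of $y$. In the last round, also cut its link. In every other round, cut its ladder instead and make the leaf at the other end of its link the new entry.

Step 3 is possible because the tree has $4a$ exits. At most $a$ were released, at most one is the entry, and at most $a-1$ have links to previously active trees. Outer switches are cut only at entries and chosen exits, so the link and the ladder of $y$ are still present.

The graph stays connected. Nothing in the subdivided $\Gamma_{j-1}$, the balancers, or the carriers is removed. Chains and trees that were never active keep their ports. The guarded part and the tail are attached to the rest through the ports of guarded leaves or through the switch kept in Step 4.

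The agent never enters the tail. It starts each round outside the active tree. It can enter the guarded part only through an outer switch of a guarded leaf other than the entry, and that leaf is released before its next move.

**Lemma 2** *At the end of phase $j\ge2$, and before the agent moves again, the adversary can reach a position of level $j-1$ by cutting and splicing switches, without enlarging the tail.*

The proof is in the appendix. In outline, every chain, carrier, and balancer is spliced into an old wire. The agent's choices make the chains uneven, and the balancers compensate for this. A few chains are too long to be compensated at once. They make their sinks heavy, and the carriers of later phases spread this excess until it is absorbed.

**Proof of Theorem 3:** Consider two consecutive visits to guarded leaves within one round. The agent can leave a chain only through an outer switch of its leaf. So, before the second visit, it walks outside the active tree from a released leaf to a guarded one. By Lemma 1, it passes through more than $h$ wires. A wire of size $x\ge2$ takes $x-1\ge x/2\ge\nu/2$ moves. Phase $j$ therefore lasts at least
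$$a(a-1)\,h\nu/2=\Omega(h\,\nu N_j)\tag{2}$$
moves, because $a^2=N_j/(4096\,C^3)$.

By (c), the sizes of the heavy wires sum to at most $\nu N_j/C$. Hence the realization at the start of phase $j$ has between $\nu N_j$ and $2\nu N_j$ vertices. The phase moves at most $5\nu a(2\log_2r+1)$ of them to the tail. This is a fraction of at most $(\log_2 r)/r\le1/(4h)$.

Consequently, the realization has at least $n/2$ vertices in every phase, and $\nu N_j\ge n/4$. By (2), each of the $h$ phases lasts $\Omega(hn)$ moves. The delay is $\Omega(h^2n)=\Omega(n\log^2n)$. ■

### 4.2 Special Cases

We now ask how the delay depends on the number of failures and on the number of edges.

#### 4.2.1 Graphs That Change Slowly

Subdividing edges shows that Theorem 2 is tight in $k$, and that rare, local failures suffice.

**Corollary 1** *For all sufficiently large $k$ and all $n\ge k$, there is an instance with at most $n$ vertices, maximum degree three, and edge lengths one on which at most $k$ failures force $\Omega(n\log^2k)$ moves. Edges fail only at the agent's current vertex and at most two at a time, with at least $\lfloor n/k\rfloor$ moves between such occasions.*

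**Proof:** Take the instance of Theorem 3 with $\lfloor k/2\rfloor$ vertices, which has fewer than $k$ edges. Postpone each failure until the agent stands at an endpoint of the edge. This preserves connectivity and leaves the agent's options unchanged. At most two edges now fail at a time.

Replace every edge by a path of $\lfloor n/k\rfloor$ edges. Count a move of the original game whenever the agent reaches an original vertex other than the one it visited last. To let an original edge fail, remove the edge of its path next to the agent. ■

For fixed $0<\varepsilon<1$ and $k=\lfloor n^\varepsilon\rfloor$, the delay is still $\Omega(n\log^2n)$, although the graph changes at most once in $\lfloor n^{1-\varepsilon}\rfloor$ moves.

#### 4.2.2 Dense Graphs with Edge Lengths One

With many edges, a single phase can be more expensive than the bound of Theorem 3. The proof combines Pritchard's strategy for cliques [10] with the placement rule of Lemma 1.

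**Theorem 4** *For all sufficiently large $n$ and $n\le m\le n^2$, there is an instance with at most $n$ vertices, at most $m$ edges, edge lengths one, and delay $\Omega(\xi m)$.*

**Proof:** Let $K=\lfloor\sqrt n/2\rfloor$ and $d=\lfloor m/n\rfloor$. Let $\gamma$ be the largest integer with $(7d)^{2\gamma+2}\le K/4$, so that $\gamma+2=\Omega(\xi)$. Assume first that $\gamma\ge2$.

Start with a path of $K$ vertices, the *spine*. From each of its vertices, hang a path of $K$ further vertices, a *tooth*. Every tooth vertex $u$ now picks $d$ tooth vertices $v$, one at a time, and adds the edges $uv$. We say that the tooth of $u$ *owns* these edges. A pick is forbidden if

- $v$ has already been picked $4d$ times,
- the tooth of $u$ already owns $4d$ edges to the tooth of $v$, or
- some tooth is within distance $\gamma$ of both $u$ and $v$.

Degrees stay at most $7d$, so a ball of radius $\gamma$ has at most $(7d)^{\gamma+1}$ vertices. Each rule therefore forbids at most $K^2/4$ vertices, and a pick is always possible. By the third rule, no path or cycle with at most $\gamma$ edges leaves a tooth and returns to it. Hence the outer ends of two edges that leave a tooth are at distance at least $\gamma-1$ outside that tooth.

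Attach $t$ to one tooth, call this tooth active, and put $s$ on another. The graph has at most $n$ vertices and at most $(d+2)K^2\le m$ edges.

The adversary plays $\lfloor K/16\rfloor$ rounds. Whenever the agent stands next to the active tooth, the connecting edge fails. After $\lfloor dK/4\rfloor$ such failures, the adversary selects a surviving edge owned by the active tooth. This edge must lead to a tooth that has never been active and does not contain the agent. Of the $dK$ owned edges, at most $dK/4+4dK/16=dK/2$ are unsuitable. All other edges from the active tooth to the spine and to never-active teeth fail, and the selected tooth becomes active.

The never-active teeth stay attached to the spine, the active tooth keeps an edge to one of them, and the earlier teeth connect it to $t$. So the graph stays connected, and the agent never enters the active tooth. Within a round, it needs at least $\gamma-1$ moves from one blocked attempt to the next. The delay is $\Omega(dK^2\gamma)=\Omega(\xi m)$.

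If $\gamma<2$, then $\xi=O(1)$. Use the same strategy on a clique with $q=\lfloor\sqrt m\rfloor$ vertices, with single vertices as teeth and $t$ as the first. Playing $\lfloor q/4\rfloor$ rounds of $\lfloor q/4\rfloor$ failures each forces $\Omega(m)$ moves. ■

## 5 The Complexity of On-Line Exploration

We now return to exploration. Every agent that explores the graph has to visit $t$, so the lower bounds of Section 4 carry over.

**Theorem 5** *For the on-line problem with failures, OnNNA has complexity $O((\log n+\log^2(k+2))\,weight(G))$ if $k$ edges fail. Its worst-case complexity is $\Theta(\log^2 n\ weight(G))$. Every algorithm has worst-case complexity $\Omega(\log^2 n\ weight(G))$, even on graphs with maximum degree three and edge lengths one.*

**Proof:** Theorems 1 and 2 give the upper bounds, since $k<n^2$. Theorem 3 gives the lower bound, since its graphs have $weight(G)\le3n$. ■

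Next, let edges reappear. A sequence of spanning subgraphs of $G$, one for each move, is *$T$-interval-connected* if any $T$ consecutive ones have a connected intersection [6]. Let $\psi(n,m)$ be the smallest $T$ for which some deterministic agent visits all vertices in every such sequence, over all graphs with $n$ vertices and $m$ edges.

Sudo et al. consider agents that see the identifier and the available edges of their current vertex, with or without the identifiers of its neighbors. In both models they prove that $\psi(n,m)$ is $\Omega(m)$ and $O(\xi m+n\log^2n)$ [13, Theorem 3 and Corollary 1]. Their upper bound is the truth.

**Theorem 6** *For $2n\le m\le\binom n2$, we have $\psi(n,m)=\Theta(\xi m+n\log^2n)$ in both models. The lower bound holds even if the agent always sees the whole current graph.*

**Proof:** Put $n'=\lfloor n/10\rfloor$ and $m'=\min(\lfloor m/10\rfloor,n'^2)$. Apply Theorems 3 and 4 with these parameters and take the instance with the larger delay. It has at most $n/10$ vertices and at most $m/10$ edges. Its delay exceeds $2T$ for some $T=\Omega(\xi m+n\log^2n)$.

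Glue four copies of it together at $s$. Join a new vertex $t^*$ to each copy of $t$ by an edge, the *gate* of that copy. Add a permanent path at $s$ to reach exactly $n$ vertices. Add edges that are never present to reach exactly $m$ edges.

Divide time into epochs of $T$ moves. At the start of epoch $i$, choose a copy that was not chosen in epochs $i-1$ and $i-2$ and that does not contain the agent, except possibly at $s$. This copy is *open* during epochs $i$ and $i+1$. Its gate is present, and the adversary plays its strategy in it from the beginning, treating the agent as waiting at $s$ while it is elsewhere. A copy that is not open has all of its edges but no gate.

The agent cannot reach the gate of an open copy within $2T$ moves, so it never visits $t^*$. Any $T$ consecutive steps lie within two epochs $i$ and $i+1$. The gate opened in epoch $i$ is present throughout them. The games played during these epochs take place in different copies, so the edges of each copy that are present throughout form a connected graph. The sequence is therefore $T$-interval-connected, and $\psi(n,m)>T$. ■

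## 6 Conclusion

On static graphs, the nearest neighbor algorithm has a worse guarantee than depth-first search. This disadvantage disappears once an adversary can remove edges from a graph that stays connected. OnNNA then has worst-case complexity $\Theta(\log^2 n\ weight(G))$, and neither a different algorithm nor a complete, current map lowers this order.

Several questions remain. Our constants are far too weak to say anything about graphs of practical size. The construction relies on expanders and thus does not apply to planar mazes. Finally, our adversary watches the agent. We do not know whether a randomized agent can do better against failures that are scheduled in advance, a question that Pritchard [10] raised for his model.

## Appendix: Proof of Lemma 2

We keep the notation $N=N_{j-1}=256r^2$. All sizes and the number $\nu$ refer to the start of phase $j$. The balancers serve as a flexible reserve, in the spirit of the absorption method (see, for example, [8]).

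Partition each tree that was never active into chains, by putting every inner ring into the chain of its left child. Now every tree ring outside the tail lies in a chain, and every chain contains exactly one leaf, whose port is intact. We assign each chain, carrier, and balancer to an old wire to which it has a switch.

**Chains.** Assign each chain to the old sink at its port. No old sink receives two chains. A chain whose highest ring has height $i$ consists of at most $2i+1$ rings, and the trees have $r^2/2^i$ rings of height $i$. So the squared sizes of the chains sum to at most
$$25\nu^2r^2\sum_{i\ge0}\frac{(2i+1)^2}{2^i}=850\,\nu^2r^2\le4\nu^2N.\tag{3}$$

**Carriers.** Call a carrier heavy if it contains a heavy wire. Assign every other carrier to its home. This gives each old wire a total size of at most $5\nu\cdot\sigma C/4\le2\sigma C\nu$.

By (c), there are at most $N$ heavy carriers, and their squared sizes sum to at most $16\nu^2N$. We claim that, for every set $X$ of old sinks, at most $128\sqrt C\,|X|$ heavy carriers have both of their expander ends in $X$. If $|X|\ge\sigma N/\sqrt C$, this bound is at least $N$. Otherwise, (1) with $d=C/2$ and $M=\sigma N$ shows that $X$ spans at most $\sqrt C\,|X|$ carriers of any kind.

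By Hall's theorem, we can therefore assign every heavy carrier to one of its two ends so that no old sink receives more than $128\sqrt C$ of them.

Let $z(w)$ be the total size of the chain and the heavy carriers assigned to the old wire $w$. It is zero unless $w$ is an old sink. By (3) and the Cauchy–Schwarz inequality,
$$\sum_w z(w)^2\le2\left(4+128\sqrt C\cdot16\right)\nu^2N\le2^{13}\sqrt C\,\nu^2N.\tag{4}$$
Call $w$ *overloaded* if $z(w)>\sigma C\nu$.

**Balancers.** Define the *load* of an old wire $w$ as the total size of its segments and of everything assigned to it, omitting $z(w)$ if $w$ is overloaded. We first allow a balancer to be divided fractionally between its two ends.

Begin by dividing every balancer equally. The segments and the wires of balancers are not sinks of $\Gamma_j$, so their sizes lie in $[\nu,(1+\sigma)\nu]$. Each old wire has $p-1$ or $p$ segments and half of each of $C/8$ balancers. Since $p+C/4=(1-\sigma)C$, every load lies in
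$$[(1-2\sigma)C\nu,\ (1+3\sigma)C\nu].$$
The mean load $A$ lies in the same interval, so each load differs from $A$ by at most $5\sigma C\nu$.

Changing the division of a balancer can move a load of $2\nu$ in either direction. By (1) with $d=C/8$ and $M=N$, at least $C|X|/32$ balancers leave any set $X$ of at most $N/2$ old wires. Together they can move $8\sigma C\nu|X|$, which is at least the total surplus or deficit of $X$. By the max-flow min-cut theorem, there is a division under which every load equals $A$.

We now round this division. While the divided balancers contain a cycle of the expander, shift the same amount along all edges of the cycle until one of them is no longer divided. This changes no load. In the end, the divided balancers form a forest.

Root each component of the forest and process its vertices from the root downward. When we reach $w$, only the balancer to its parent, if any, has been rounded, so its load is within $5\nu$ of $A$. Round the balancers to its children one at a time. Give the whole balancer to $w$ if the load of $w$ is currently below $A$, and to the child otherwise. Balancers have size at most $5\nu$, so every load ends within $5\nu$ of $A$.

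**The new position.** Splice the switches inside each chain. Splice each chain, carrier, and balancer into the old wire to which it is assigned. Cut all other switches that were added in the construction of $\Gamma_j$, except those inside the tail and the ladder kept in the last round.

Every old wire is now a single path, so the graph is a realization of $\Gamma_{j-1}$ together with the tail. The ladder attaches the tail to an old landing, that is, to a leaf of $\Gamma_{j-1}$. This leaf is the new entry, and the graph is connected. The agent stood on a released leaf. It is now on a sink of $\Gamma_{j-1}$, and hence outside the trees and the tail.

Put $\nu'=A-5\nu\ge C\nu/2$. Every wire has size at least $\nu'$, which is (a). A wire that is not overloaded has size at most $\nu'+10\nu\le(1+\sigma)\nu'$, and overloaded wires are sinks. This is (b).

Finally, an overloaded wire $w$ has size at most $2C\nu+z(w)\le2^9z(w)$. By (4) and $\sqrt C=2^{33}$, the squared sizes of the new heavy wires sum to at most
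$$2^{31}\sqrt C\,\nu^2N=\frac{C\nu^2N}{4}\le\frac{\nu'^2N_{j-1}}{C},$$
which is (c). ■
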